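# Message-Passing Equilibria for Resource Allocation Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

Moallemi and Van Roy proposed message-passing equilibria as a replacement for prices in non-convex resource allocation, and showed that they exist whenever utilities are Lipschitz. We prove that this existence theorem cannot be made algorithmic. There is a single problem with two activities, six resources, and increasing, non-concave, piecewise linear utilities with rational coefficients, for which no algorithm can approximate an equilibrium to arbitrary prescribed accuracy. Among problems of this type, it is undecidable whether some equilibrium supports the unique optimal allocation. Two upper bounds delimit these results. Any equilibrium of our first example, used as an oracle, computes an equilibrium of every rational piecewise linear problem. Further, if rational prices support an allocation of such a problem without ties, then so does a computable equilibrium.

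*Key words:* message passing; min-sum fixed points; resource allocation; computability; nonlinear prices

## 1. Introduction

Prices decentralize a convex resource allocation problem with one number per resource. For non-convex problems, Moallemi and Van Roy (2011) replace prices with *messages*, which are nonlinear incentives exchanged between activities and resources. Their equilibria are the fixed points of a min-sum operator. They show that an equilibrium exists for all Lipschitz utilities. They also show that, if it leaves no activity manager indifferent, the resulting allocation cannot be improved by transfers involving at most one cycle.

The appeal of this solution concept is computational, and the authors raise two questions in that direction. Does successive approximation reach an equilibrium? And can messages, which are functions on an interval, be approximated with finitely many parameters, for instance by interpolation or basis functions? The natural goal behind both questions is an algorithm that delivers equilibrium messages to any requested accuracy.

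We show that no such algorithm exists, regardless of running time. Throughout, utilities are piecewise linear with rational coefficients, so an optimal allocation can be found by solving finitely many linear programs. We obtain four results.

1. *Equilibria can be impossible to approximate.* For one fixed non-convex problem with two activities and six resources, no algorithm can produce, for each given $\epsilon$, messages within $\epsilon$ of an equilibrium. The equilibrium is even allowed to depend on $\epsilon$.

2. *It is undecidable whether messages support the optimum.* This holds when the optimal allocation is unique and known. Moreover, there are problems in which an equilibrium supports the optimum without ties, yet no supporting equilibrium is computable.

3. *Our first example is a worst case.* Access to any one of its equilibria suffices to compute an equilibrium of every piecewise linear problem.

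4. *The difficulty disappears when prices work without ties.* In that case a supporting equilibrium can be computed from the prices at a geometric rate.

The negative results on message passing that we are aware of concern the quality of fixed points or the behavior of a particular iteration. For example, Sanghavi et al. (2009) exhibit incorrect max-product fixed points, and Watanabe (2026) gives a Gaussian model on which belief propagation is unstable for every dampening factor. In such discrete or Gaussian models with rational data, a fixed point solves a finite semialgebraic system. If one exists, it can be found by quantifier elimination.

Closer to our work are the computable maps without computable Brouwer fixed points of Orevkov (1963) and Baigger (1985), and the economies without computable competitive equilibria of Richter and Wong (1999). Their data are computable functions assembled in infinitely many stages. With piecewise linear data, those finite-dimensional problems always have computable solutions whenever they have solutions. Our data consist of finitely many rational numbers, and the uncomputability is created by the equilibrium condition.

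Our construction borrows from logic. Downey (1972) and Horbach et al. (2017) simulate two-counter machines in linear arithmetic with one unary predicate, and Voigt and Weidenbach (2015) store counters as negative exponents in order to stay in a bounded interval. Three new difficulties arise here. Messages are Lipschitz, so every constraint can be violated at a proportional cost. Messages travel in both directions along each edge. Finally, they are fixed only up to additive constants. Each of these could admit an equilibrium unrelated to the machine, and we must exclude all such equilibria.

Section 2 fixes definitions. Sections 3 and 4 state the lower and upper bounds, and Section 5 describes the construction. Proofs appear in the appendices.

## 2. Problem Formulation

We use the model of Moallemi and Van Roy (2011). Each activity $a$ uses a set $\mathcal R(a)$ of resources. Each resource $r$ has capacity $b_r>0$ and serves a set $\mathcal A(r)$ of activities. An allocation consists of quantities $x_{ar}\in[0,b_r]$, and it is feasible if $\sum_{a\in\mathcal A(r)}x_{ar}\le b_r$ for all $r$. The goal is to maximize $\sum_a u_a(x_{\mathcal R(a)})$.

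A message set $V$ consists of functions $V_{a\to r},V_{r\to a}:[0,b_r]\to\mathbb R$. We write $\|V\|$ for the supremum norm over all of them. Define

$$
\begin{aligned}
(FV)_{a\to r}(x_{ar})&=\max\Big\{u_a(x_{\mathcal R(a)})+\sum_{r'\ne r}V_{r'\to a}(x_{ar'})\Big\},\\
(FV)_{r\to a}(x_{ar})&=\max\Big\{\sum_{a'\ne a}V_{a'\to r}(x_{a'r}) \;:\; \sum_{a'\ne a}x_{a'r}\le b_r-x_{ar}\Big\},
\end{aligned}\tag{2.1}
$$

where the maxima are over the variables other than $x_{ar}$. The operator $H$ applies $F$ and then subtracts from each message its value at zero. An *equilibrium* is a solution of $V=HV$. Given $V$, the manager of activity $a$ maximizes

$$
u_a(x_{\mathcal R(a)})+\sum_{r\in\mathcal R(a)}V_{r\to a}(x_{ar}).\tag{2.2}
$$

**Definition 1. (Support)** *An equilibrium supports a feasible allocation $x^*$ if $x^*_{\mathcal R(a)}$ maximizes (2.2) for every $a$. The support is strict if all these maximizers are unique. Support by a price vector $p\ge0$ is defined in the same way, with $-p_rx_{ar}$ in place of $V_{r\to a}(x_{ar})$, and with the requirement that $p_r=0$ whenever $x^*$ does not exhaust resource $r$.*

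We call a function *piecewise linear* if it is continuous and its domain is a finite union of rational polytopes, on each of which it is affine with rational coefficients. A problem is piecewise linear if its utilities are and its capacities are rational. By Fourier–Motzkin elimination, $HV$ is then piecewise linear and exactly computable whenever $V$ is piecewise linear.

**Definition 2. (Approximability)** *A set $\mathcal E$ of equilibria is approximable if some algorithm, given a rational $\epsilon>0$, outputs a piecewise linear message set $W$ such that $\|W-V\|\le\epsilon$ for some $V\in\mathcal E$. An equilibrium $V$ is computable if $\{V\}$ is approximable.*

Equilibrium messages of a piecewise linear problem are Lipschitz. Hence an equilibrium is computable exactly when its messages can be evaluated at rational points to any requested accuracy.

## 3. Lower Bounds

### 3.1 Computing an Equilibrium

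Our main result is proved in Appendix B.

**Theorem 1.** *There is a piecewise linear problem with two activities, six resources, and strictly increasing utilities whose set of equilibria is not approximable. In particular, none of its equilibria is computable.*

The allocation problem in this example is trivial. Splitting each resource equally is optimal, and this allocation is supported, with ties, by a price vector and by every equilibrium. Representing the messages is not the obstacle either, since each is within $\epsilon$ of a function with $O(1/\epsilon)$ linear pieces. What no algorithm can do is identify such functions.

### 3.2 Message-Passing Algorithms

Theorem 1 applies to every computable choice of dampening, schedule, and parameterization. We record three consequences.

**Corollary 1.** *The problem in Theorem 1 has the following properties.*

*(a) For every rational $\gamma\in(0,1]$, the iteration $V:=(1-\gamma)V+\gamma HV$, started from suitable linear messages, converges uniformly to an equilibrium. However, there is no computable function $t(\cdot)$ such that iterate number $t(\epsilon)$ is within $\epsilon$ of an equilibrium for all rational $\epsilon>0$.*

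*(b) For every computable map $\delta(\cdot)$ of the positive rationals to themselves, there are an $\epsilon$ and a piecewise linear $W$ such that $\|W-HW\|\le\delta(\epsilon)$, yet $W$ is farther than $\epsilon$ from every equilibrium.*

*(c) By inserting further activities, each using two resources, the girth of the activity–resource graph can be made arbitrarily large while the equilibria remain non-approximable.*

Messages with a small residual $\|W-HW\|$ can always be found by enumeration. Part (b) says that no computable tolerance on the residual certifies proximity to an equilibrium.

### 3.3 Supporting the Optimum

A system manager may care only about the decisions that messages induce. Whether prices support a given rational allocation is a linear feasibility problem. The next theorem, proved in Appendix C, shows that there is no corresponding test for messages. By a *program* we mean a Turing machine without input, which accepts, rejects, or runs forever.

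**Theorem 2.** *From a program $e$ one can compute a piecewise linear problem with two activities, six resources, and strictly increasing utilities, whose unique optimal allocation $x^*$ gives everything to the second activity, such that:*

*(a) If $e$ accepts, then no equilibrium supports $x^*$.*

*(b) If $e$ does not accept, then some equilibrium strictly supports $x^*$, but the set of equilibria that support $x^*$ is not approximable.*

*In particular, both support and strict support of the optimal allocation are undecidable.*

Strictness is the hypothesis of the optimality guarantee of Moallemi and Van Roy (2011, Theorem 2). Thus uncomputability also affects the equilibria to which that guarantee applies.

## 4. Upper Bounds

The two results of this section are proved in Appendix D.

### 4.1 The Worst Case

**Theorem 3.** *There is an algorithm that, given any piecewise linear problem and an oracle for any equilibrium of the problem in Theorem 1, computes an equilibrium of the given problem.*

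Thus no piecewise linear problem is harder, in the sense of relative computability, than our example. The proof is a standard argument for effectively closed sets (cf. Jockusch and Soare, 1972).

### 4.2 Messages and Prices

**Theorem 4.** *Suppose that a rational price vector strictly supports an allocation $x^*$ of a piecewise linear problem. Then $x^*$ is strictly supported by a computable equilibrium. For a fixed problem, this equilibrium is obtained to accuracy $\epsilon$ by $O(\log(1/\epsilon))$ rounds of message updates, starting from the prices.*

The ties at the supporting prices in our first example are therefore necessary. That example depends on exact data, since an arbitrarily small perturbation that breaks these ties restores a computable equilibrium. On the other hand, Theorem 4 shows that the problems in Theorem 2(b) have no strictly supporting prices. In those problems messages achieve something that prices cannot, but the messages that achieve it cannot be computed.

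Our examples use non-concave utilities. We leave open whether every concave piecewise linear problem has a computable equilibrium.

## 5. Construction

Fix $I=[-2,2]$, $J=[-1,2]$, $\rho=3/4$, $\Lambda=20$, and $K=101$.

### 5.1 Two Activities

Two activities $\alpha$ and $\beta$ share resources $0,1,\dots,5$, each of capacity 4. For $a\in\{\alpha,\beta\}$, let $\bar a$ be the other activity. A vector $s\in I^6$ stands for consumption $2+s_r$ by $\alpha$ and $2-s_r$ by $\beta$.

Let $c_\alpha,c_\beta:I^6\to\mathbb R$ be piecewise linear *costs* that are 100-Lipschitz in each coordinate. They define the strictly increasing utilities

$$
u_\alpha(x)=K\sum_r x_r-c_\alpha(x-2\cdot\mathbf 1),\qquad u_\beta(x)=K\sum_r x_r-c_\beta(2\cdot\mathbf 1-x).
$$

Optimal allocations exhaust all resources and minimize $c_\alpha+c_\beta$.

For a family $m$ of continuous functions $m_{a,r}:I\to\mathbb R$, define

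$$
(Tm)_{a,r}(v)=\min_{s\in I^6:\ s_r=v}\Big[c_a(s)+\sum_{r'\ne r}m_{\bar a,r'}(s_{r'})\Big].\tag{5.1}
$$

Write $\doteq$ for equality up to an additive constant. Call $m$ a *reduced equilibrium* if $m_{a,r}\doteq(Tm)_{a,r}$ for all $a$ and $r$.

**Lemma 1.** *Equilibria correspond to reduced equilibria through*

$$
\begin{aligned}
V_{\alpha\to r}(2+v)&\doteq V_{r\to\beta}(2-v)\doteq Kv-m_{\alpha,r}(v),\\
V_{\beta\to r}(2-v)&\doteq V_{r\to\alpha}(2+v)\doteq -Kv-m_{\beta,r}(v).
\end{aligned}\tag{5.2}
$$

*Under this correspondence, manager $a$ minimizes $\Phi_a(s)=c_a(s)+\sum_r m_{\bar a,r}(s_r)$.*

We abbreviate

$$
f=m_{\alpha,0},\qquad h_r=m_{\beta,r},\qquad g=m_{\beta,0},\qquad g_r=m_{\alpha,r}\qquad(1\le r\le5).
$$

The intention is that $\beta$ copies $f$ into $h_1,\dots,h_5$, and that $\alpha$ recomputes $f$ from the copies. The messages $g$ and $g_r$ travel against this flow.

### 5.2 A Counter Machine

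A two-counter machine has states $1,\dots,N$. Each state accepts, rejects, increments a counter, or branches on whether a counter is zero and decrements it if it is not. By Minsky (1967, Theorem 14.1-1), there are one such machine and a computable map $e\mapsto i_e$ with the following property. Started in state 1 with counters $(i_e,0)$, the machine accepts, rejects, or runs forever exactly as program $e$ does. We fix this machine.

Let

$$
P=\{0\}\cup\{\rho^n:n\ge0\},\qquad Z=\{z\in\mathbb R^3:1\ge z_1\ge z_2\ge z_3\ge0\}.
$$

State $q$ with counters $(i,j)$ at time $t$ is represented by the *configuration* $C=(q,z)$, where $z=(\rho^t,\rho^{t+i},\rho^{t+i+j})$. Each transition then has the form $(q,z)\mapsto(q',Dz)$, where $D$ is diagonal and $z$ must lie in a *guard* $G\subseteq Z$:

| Instruction | Guard | Diagonal of $D$ |
|---|---|---|
| increment $i$ | all of $Z$ | $(\rho,\rho^2,\rho^2)$ |
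| increment $j$ | all of $Z$ | $(\rho,\rho,\rho^2)$ |
| find $i=0$ | $z_2=z_1$ | $(\rho,\rho,\rho)$ |
| find $i>0$, decrement | $z_2\le\rho z_1$ | $(\rho,1,1)$ |
| find $j=0$ | $z_3=z_2$ | $(\rho,\rho,\rho)$ |
| find $j>0$, decrement | $z_3\le\rho z_2$ | $(\rho,\rho,1)$ |

In every case $DG\subseteq Z$. With $\eta=1/(100N)$, set

$$
\phi_q(z)=(1+q\eta)z_1+\eta^2z_2+\eta^3z_3.
$$

On $Z$ we have $z_1\le\phi_q(z)\le1.02z_1$. The *code* of $C=(q,z)$ is $\xi(C)=\phi_q(z)$, and its *margin* is $\sigma(C)=\eta^3z_3/4$. Let $\xi_e$ and $\sigma_e$ be the code and margin of the initial configuration for program $e$. Both are positive rationals computable from $e$.

### 5.3 Rules

A *rule* is a tuple $\tau=(\tau_0;\tau_1,\dots,\tau_k)$ of points of $J$, with *conclusion* $\tau_0$ and $k=k(\tau)$ *premises*, of one of the following types:

- **R1.** $(-1)$, with no premises.
- **R2.** $(-\rho w;\,-w)$, for $w\in[0,1]$.
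- **R3.** $(\phi_q(z);\,-z_1,-z_2,-z_3)$, for an accepting state $q$ and $z\in Z$.
- **R4.** $(\phi_q(z);\,-z_1,-z_2,-z_3,\phi_{q'}(Dz),\phi_{q'}(Dz))$, for a transition from $q$ to $q'$ and $z$ in its guard.

The rules form finitely many rational polytopes. Types R1 and R2 generate the points $-\rho^n$, which the other rules use to decode a configuration.

The repeated premise in R4 is essential. An incorrect step late in a computation costs very little, because the codes are then close together. Repetition doubles this cost at each step back in time, whereas margins shrink by a factor no smaller than $\rho^2>1/2$ at each step forward. The next lemma, proved in Appendix A, makes this precise.

**Lemma 2.** *Let $f:J\to[0,\infty)$ be continuous, and suppose that*

$$
f(v)=\min\Big\{\omega(v),\ \min_\tau\Big[\Lambda|v-\tau_0|+\sum_{r=1}^{k(\tau)}f(\tau_r)\Big]\Big\},\qquad v\in J,\tag{5.3}
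$$

*for some function $\omega(v)\ge|v|$. Then $f(-1)=0$. Further, $f(\xi_e)=0$ if $e$ accepts, and $f(\xi_e)\ge\sigma_e$ if $e$ rejects. The same holds if the premise of R2 is listed twice.*

A *separator* is a $\{0,1\}$-valued function on all programs that equals 1 on accepting programs and 0 on rejecting ones. No separator is computable, since by the recursion theorem a program could evaluate it on itself and do the opposite.

Suppose that the function $f$ of an equilibrium $V$ satisfies the hypotheses of Lemma 2. By (5.2),

$$
f(\xi_e)=K(\xi_e+1)-V_{\alpha\to0}(2+\xi_e)+V_{\alpha\to0}(1).
$$

A message set within $\sigma_e/8$ of $V$ therefore determines $f(\xi_e)$ to within $\sigma_e/4$. Comparing the estimate with $\sigma_e/2$ gives the following.

**Lemma 3.** *Suppose that for each equilibrium in a set $\mathcal E$, the function $f$, suitably normalized, satisfies the hypotheses of Lemma 2. Then any procedure that approximates $\mathcal E$ computes a separator. Hence $\mathcal E$ is not approximable.*

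### 5.4 The Example

Let $d(y,v)=\min\{|y|,\Lambda|y-v|\}$. The problem of Theorem 1 has costs

$$
c_\alpha(s)=\min\Big\{|s_0|,\ \Lambda\min_\tau\sum_{r=0}^{k(\tau)}|s_r-\tau_r|\Big\},\qquad c_\beta(s)=\sum_{r=1}^5d(s_r,s_0).\tag{5.4}
$$

Both are nonnegative and vanish at $s=0$. Hence the equal split is optimal and is supported by the prices $p_r=K$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At an equilibrium, each $V_{a\to r}$ is Lipschitz and increasing, because $u_a$ is. The second line of (2.1) then reduces to $V_{r\to a}(x)\doteq V_{\bar a\to r}(4-x)$, so (5.2) defines a family $m$. On substituting into the first line of (2.1), the terms $\pm Ks_{r'}$ with $r'\ne r$ cancel, leaving $m\doteq Tm$. The same cancellation turns (2.2) into $-\Phi_a$ plus a constant.

Conversely, a reduced equilibrium is 100-Lipschitz by (5.1). So (5.2) defines increasing messages $V_{a\to r}$, and the calculation can be reversed. ∎

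For Lemma 2 we use two kinds of lower bounds. First, let

$$
\psi_0(v)=7\operatorname{dist}(-v,P)\ \text{ for } v\in[-1,0],\qquad \psi_0(v)=0\ \text{ elsewhere on } I.
$$

This function is 7-Lipschitz, and $\psi_0(-\rho w)=\rho\,\psi_0(-w)$ for $w\in[0,1]$. Since $7\min\{w-\tfrac34,1-w\}\le w$ on $[\tfrac34,1]$, scaling gives $\psi_0(v)\le|v|$.

Second, for a configuration $C$, let

$$
\psi_C(v)=\max\{0,\ \sigma(C)-|v-\xi(C)|\}.
$$

This function is 1-Lipschitz. Since $\sigma(C)\le\xi(C)$, it vanishes for $v\le0$ and satisfies $\psi_C(v)\le|v|$.

**Lemma 4.** *Let $C$ be a configuration whose state is not accepting. Let $f:J\to\mathbb R$ satisfy $f\ge\psi_0$, and also $f\ge\psi_{C'}$ if $C$ has a successor $C'$. Then every rule satisfies $\psi_C(\tau_0)\le\sum_{r\ge1}f(\tau_r)$.*

**Proof.** Write $C=(q,z)$. We first show that

$$
|\phi_{\hat q}(\hat z)-\phi_q(z)|\ge\sigma(C)\quad\text{whenever }\hat z\in Z\cap P^3\text{ and }(\hat q,\hat z)\ne(q,z).\tag{A.1}
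$$

Of two distinct elements of $P$, the smaller is at most $3/4$ of the larger. Consider the first position at which $(z_1,q,z_2,z_3)$ and $(\hat z_1,\hat q,\hat z_2,\hat z_3)$ differ. In the four cases, the left side of (A.1) is at least, respectively,

$$
(1-1.02\rho)\max\{z_1,\hat z_1\},\qquad(\eta-\eta^2-\eta^3)z_1,\qquad(\eta^2/4-\eta^3)\max\{z_2,\hat z_2\},\qquad\eta^3z_3/4.
$$

Each of these is at least $\sigma(C)$.

For rules R1 and R2 we have $\psi_C(\tau_0)=0$, and there is nothing to prove. Consider a rule R3 or R4 with state $\hat q$ and parameter $y\in Z$. Round each coordinate of $y$ to the nearest point of $P$, breaking ties upward, to obtain $\hat z$. Rounding is monotone and commutes with multiplication by $\rho$. It therefore preserves $Z$ and every guard. With $\nu=\|y-\hat z\|_1$, we have

$$
\sum_{r=1}^3f(\tau_r)\ge7\nu,\qquad|\tau_0-\phi_{\hat q}(\hat z)|\le2\nu .
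$$

If $(\hat q,\hat z)\ne C$, then (A.1) gives $\psi_C(\tau_0)\le2\nu$, which suffices.

If $(\hat q,\hat z)=C$, then the rule is of type R4 and its guard contains $z$. Its transition is thus the one taking $C$ to $C'$, and $|\tau_4-\xi(C')|\le2\nu$. Hence

$$
\sum_{r=1}^5f(\tau_r)\ge7\nu+2\big(\sigma(C')-2\nu\big)\ge2\rho^2\sigma(C)\ge\sigma(C)\ge\psi_C(\tau_0).\qquad∎
$$

**Proof of Lemma 2.** By (5.3), $f$ vanishes at the conclusion of a rule if it vanishes at all the premises. Rules R1 and R2 give $f(-\rho^n)=0$ for all $n\ge0$. If $e$ accepts, then R3 and backward induction along the run using R4 give $f(\xi_e)=0$.

Next we show that $f\ge\psi_0$. Let $\Delta$ be the maximum of $(\psi_0-f)^+$ on $[-1,0]$, and fix $v\in[-1,0]$. Consider what attains the minimum in (5.3).

- If it is $\omega$, R3, or R4, then $f(v)\ge|v|\ge\psi_0(v)$.
- If it is R1, then $f(v)=\Lambda|v+1|\ge\psi_0(v)$.
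- If it is R2, with the premise listed once or twice, then $f\ge0$ gives
$$
f(v)\ge\Lambda|v+\rho w|+\rho f(-w)\ge\Lambda|v+\rho w|+\psi_0(-\rho w)-\rho\Delta\ge\psi_0(v)-\rho\Delta.
$$

Thus $\Delta\le\rho\Delta$, so $\Delta=0$.

Finally, suppose that $e$ rejects. We prove that $f\ge\psi_C$ for each configuration $C$ of its run, by backward induction from the last one, which has no successor. At each stage Lemma 4 applies, and (5.3) gives

$$
f(v)\ge\min\Big\{|v|,\ \min_\tau\big[\Lambda|v-\tau_0|+\psi_C(\tau_0)\big]\Big\}\ge\psi_C(v).
$$

For the initial configuration this yields $f(\xi_e)\ge\sigma_e$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take any reduced equilibrium for the costs (5.4), normalized so that every message vanishes at 0. We show that $g$ and all the $g_r$ vanish identically, and then that $f$ satisfies (5.3).

*Step 1: $g\ge0$ on $[0,2]$.* Let
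$$
\theta=\sup\big(\{0\}\cup\{v>0:g(v)<0\}\big).
$$
Fix $r\ge1$. In the minimization (5.1) that defines $g_r$, any $s_0>\theta$ can be replaced by 0. Indeed, $g(s_0)\ge0=g(0)$, and $c_\alpha$ vanishes when $s_0=0$. So we may assume $s_0\le\theta$.

We claim that if $s_0\le\theta$ and $s_r\ge0.9\theta$, then replacing $s_r$ by 0 does not increase $c_\alpha$. This is clear if $c_\alpha(s)=|s_0|$. Otherwise $c_\alpha(s)$ is attained by a rule $\tau$ with
$$
\sum_{j=0}^{k(\tau)}|s_j-\tau_j|<|s_0|/20.
$$
If $\tau$ has no $r$th premise, or if $\tau_r\le0$, the replacement does not increase this sum. In the remaining case $\tau$ is of type R4. Then $\tau_0\ge0$, which forces $s_0>0$, and $\tau_r\le1.02\rho\,\tau_0\le0.8\tau_0$. It follows that
$$
s_r<0.8(1.05s_0)+0.05s_0<0.9\theta,
$$
a contradiction. This proves the claim, and hence $g_r\ge0$ on $[0.9\theta,2]$.

By (5.1) and (5.4),

$$
g(v)\doteq\sum_{r=1}^5\min_{y\in I}\big[d(y,v)+g_r(y)\big].\tag{B.1}
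$$

Here any $y>0.9\theta$ can be replaced by 0. For $y\le0.9\theta$ and $v\ge0.95\theta$ we have $\Lambda|y-v|\ge|y|$, so $d(y,v)=|y|=d(y,0)$. Therefore $g(v)=g(0)=0$ for all $v\ge0.95\theta$. This gives $\theta\le0.95\theta$, so $\theta=0$.

*Step 2: $g$ and all $g_r$ vanish.* By Step 1, we may assume $s_0\le0$ in the minimization defining $g_r$. For such $s_0$, rules R3 and R4 cost at least $|s_0|$. Hence $c_\alpha(s)=\ell(s_0,s_1)$, where

$$
\ell(v,y)=\min\Big\{|v|,\ \Lambda|v+1|,\ \Lambda\min_{w\in[0,1]}\big(|v+\rho w|+|y+w|\big)\Big\}.
$$

This does not depend on $s_2,\dots,s_5$, so $g_2=\dots=g_5=0$. The remaining equations are

$$
g_1(y)=\min_{v\le0}\big[\ell(v,y)+g(v)\big]-\kappa_1,\qquad g(v)=\min_y\big[d(y,v)+g_1(y)\big]-\kappa_0,\tag{B.2}
$$

where $\kappa_1$ and $\kappa_0$ are the values of the two minima at argument 0. Both are at most 0. Since $\ell,d\ge0$,

$$
\min g_1\ge\min g-\kappa_1\ge\min g_1-\kappa_0-\kappa_1.
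$$

Thus $\kappa_0=\kappa_1=0$, and $g$ and $g_1$ have a common minimum $\mu\le0$. Moreover $g(-1)\ge\kappa_1=0$, because $\ell(-1,0)=0$.

Suppose that $\mu<0$. Choose a minimizer $v$ of $g$ with $|v|$ as small as possible, and note that $v\ne0$. By (B.2), some $y$ satisfies $g_1(y)=\mu$ and $d(y,v)=0$. As $y\ne0$, this means $y=v$. By (B.2) again, some $v'$ satisfies $g(v')=\mu$ and $\ell(v',v)=0$. As $v'\notin\{0,-1\}$, this means $v'=\rho v$, contradicting the choice of $v$.

So $\mu=0$. Choosing $v=0$ in the first minimum of (B.2) and $y=0$ in the second now gives $g_1=g=0$.

*Step 3: the equation for $f$.* We now have $h_r(y)\doteq\min_v[d(y,v)+f(v)]$. The right side is smallest at $y=0$, so $h_r\ge0$. Consequently $(Tm)_{\alpha,0}(0)=0$, and

$$
f(v)=\min_{s:\ s_0=v}\Big[c_\alpha(s)+\sum_{r=1}^5h_r(s_r)\Big].\tag{B.3}
$$

Hence $f$ is $\Lambda$-Lipschitz and $0\le f(v)\le|v|$. It follows that $h_r(y)=\min\{|y|,f(y)\}=f(y)$.

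Substitute this and (5.4) into (B.3). For a given rule $\tau$, the Lipschitz bound makes it optimal to set $s_r=\tau_r$ for each premise, and the unused coordinates are best set to 0. The result is (5.3) with $\omega(v)=|v|$. Lemma 3 completes the proof.

Note also that $\Phi_a\ge0=\Phi_a(0)$ for both activities, so every equilibrium supports the equal split. ∎

**Proof of Corollary 1.** (a) Start from $V_{a\to r}(x)=Kx$ and $V_{r\to a}(x)=-Kx$. As in (5.2), represent the messages sent by activities by a family $m$, and those sent by resources by a family $n$, all normalized to vanish at 0. Initially $m=n=0$. The iteration reads

$$
(m,n):=(1-\gamma)(m,n)+\gamma(Tn,m).
$$

No offsets arise, because $T$ preserves nonnegative families that vanish at 0. This map is monotone, so the iterates are nondecreasing. They are also 100-Lipschitz and vanish at 0. Hence they converge uniformly, and the limit is a fixed point by continuity. Every iterate is piecewise linear and can be computed exactly, so a computable $t(\cdot)$ would contradict Theorem 1.

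(b) An equilibrium exists and $H$ is continuous. Enumeration therefore always finds a piecewise linear $W$ with $\|W-HW\|\le\delta(\epsilon)$. If (b) failed, this procedure would approximate the set of equilibria.

(c) Replace each resource by a path of resources of capacity 4, with consecutive resources joined by a new activity. On each resource, let the activity nearer to $\alpha$ consume $2+v$ and the other $2-v$. Give a new activity with coordinates $v,v'$ the cost $100|v-v'|$, and define its utility as in Section 5.1. The proof of Lemma 1 applies unchanged. The reduced messages sent by $\alpha$ and $\beta$ are 100-Lipschitz, so the new activities forward them unaltered. Every equilibrium of the new problem thus contains an equilibrium of the old one. ∎

## Appendix C. Proof of Theorem 2

We add an idle level $\bot=-2$, which lies at distance 1 from $J$. Let $o=(\bot,\dots,\bot)$, which represents $x^*$, and let $\delta=\sigma_e/2$. The set $\Gamma_\alpha\subset I^6$ consists of:

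- the point $o$;
- all rules, with the premise of R2 listed twice, padded on the right with $\bot$;
- the points $(0,v,v,\bot,\bot,\bot)$ for $v\in J$;
- the point $\pi=(\bot,\xi_e,\xi_e,\bot,\bot,\bot)$.

The set $\Gamma_\beta$ consists of $o$ and all points $\tau$ with $\tau_0=\tau_r\in J$ for one index $r\ge1$ and all other coordinates equal to $\bot$. Put $\lambda(\pi)=-\delta$ and $\lambda=0$ elsewhere, and define

$$
c_a(s)=\min_{\tau\in\Gamma_a}\big[\lambda(\tau)+\Lambda\|s-\tau\|_1\big].
$$

Then $c_a(o)=0$. Every family of the form $Tm$ is $\Lambda$-Lipschitz. For $\Lambda$-Lipschitz $m$, (5.1) becomes

$$
(Tm)_{a,r}(v)=\min_{\tau\in\Gamma_a}\Big[\Lambda|v-\tau_r|+\lambda(\tau)+\sum_{r'\ne r}m_{\bar a,r'}(\tau_{r'})\Big].\tag{C.1}
$$

For $\tau\in\Gamma_a$, write $\Psi_a(\tau)=\lambda(\tau)+\sum_rm_{\bar a,r}(\tau_r)$. Note that $\Psi_a(\tau)\ge\Phi_a(\tau)$.

*Step 1: the optimum.* Suppose that $c_\alpha(s)+c_\beta(s)\le0$, with the two costs attained at $\tau\in\Gamma_\alpha$ and $\tau'\in\Gamma_\beta$. Then $\|\tau-\tau'\|_1\le\delta/\Lambda<1$, so $\tau$ and $\tau'$ are idle in the same coordinates.

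Among coordinates $1,\dots,5$, a point of $\Gamma_\alpha$ has 0, 2, 3, or 5 that are not idle. A point of $\Gamma_\beta\setminus\{o\}$ has exactly one. Hence $\tau=\tau'=o$, and then $s=o$. So $x^*$ is the unique optimum.

*Step 2: the form of a supporting equilibrium.* Let $m$ be a reduced equilibrium that supports $x^*$, normalized to vanish at $\bot$. Then $\Phi_a\ge\Phi_a(o)=0$, and so $\Psi_a\ge0$. Further,
$$
(Tm)_{a,r}(\bot)=\min\{\Phi_a(s):s_r=\bot\}=0.
$$
Hence $m=Tm$ exactly.

In (C.1), the points with $\tau_r=\bot$ together contribute exactly $\Lambda|v+2|$, since $\Psi_a\ge0=\Psi_a(o)$. For $v\in J$ we therefore obtain
$$
h_r(v)=\min\{\Lambda|v+2|,f(v)\}=f(v).
$$
Applying (C.1) to $f$ then gives (5.3), with the premise of R2 listed twice and with

$$
\omega(v)=\min\{\Lambda|v+2|,\ \Lambda|v|+2\mu\},\qquad\mu=\min_Jf.
$$

In particular $\mu\le f(0)\le2\mu$, so $\mu\ge0$. Thus $f\ge0$ and $\omega(v)\ge|v|$ on $J$, and Lemma 2 applies.

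If $e$ accepts, then $\Psi_\alpha(\pi)=-\delta+2f(\xi_e)=-\delta$, contradicting $\Psi_\alpha\ge0$. This proves (a). The non-approximability claimed in (b) follows from Lemma 3.

*Step 3: existence when $e$ does not accept.* Let $\psi$ be the supremum of $\psi_0$ and the functions $\psi_C$, over all configurations $C$ in the run of $e$. Then $\psi$ is 7-Lipschitz, $\psi(0)=\psi(\bot)=0$, and $\psi(\xi_e)\ge2\delta$. Every rule satisfies

$$
\psi(\tau_0)\le\sum_{r\ge1}\psi(\tau_r).\tag{C.2}
$$

Indeed, Lemma 4 bounds each $\psi_C(\tau_0)$ by the right side. The value $\psi_0(\tau_0)$ is nonzero only for R2, where it equals $\rho\,\psi_0(\tau_1)$.

Let $\chi(v)=\delta\min\{1,v+2\}$, which is 0 at $\bot$ and $\delta$ on $J$. Define a family $m^0$ by $f=h_r=\psi$ and $g=g_r=\chi$. We claim that for all $a$, all $\tau\in\Gamma_a$, and all $r$,

$$
m^0_{a,r}(\tau_r)\le\lambda(\tau)+\sum_{r'\ne r}m^0_{\bar a,r'}(\tau_{r'}),\tag{C.3}
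$$

and that $\Psi_a(\tau)\ge\delta$ under $m^0$ whenever $\tau\ne o$. The case $\tau=o$ is trivial. There are three others.

- Let $\tau\in\Gamma_\alpha\setminus\{o,\pi\}$. For $r=0$, (C.3) follows from (C.2) or from $\psi(0)=0$. For $r\ge1$, the right side contains the term $\chi(\tau_0)=\delta$, as does $\Psi_\alpha(\tau)$.
- Let $\tau=\pi$. For every $r$, the right side contains at least one term $\psi(\xi_e)$. It is therefore at least $\delta$, as is $\Psi_\alpha(\pi)$. The left side is at most $\delta$.
- Let $\tau\in\Gamma_\beta\setminus\{o\}$. Then (C.3) is an equality in the two coordinates that are not idle, and its left side is 0 in the others. Also $\Psi_\beta(\tau)=\psi(\tau_0)+\delta$.

By (C.1), (C.3), and the Lipschitz bound on $m^0$, we have $Tm^0\ge m^0$. Since $T$ is monotone, the iterates $T^nm^0$ are nondecreasing. They vanish at $\bot$, as one sees inductively by taking $\tau=o$ in (C.1). Being $\Lambda$-Lipschitz, they converge uniformly to a family $m=Tm\ge m^0$. For this reduced equilibrium, $\Phi_a(o)=0$ and

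$$
\Phi_a(s)\ge c_a(s)+\sum_rm^0_{\bar a,r}(s_r)\ge\min\big\{(\Lambda-7)\|s-o\|_1,\ \delta\big\}.
$$

So it strictly supports $x^*$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Appendix B and Lemma 3, the oracle computes a separator.

For the given problem, compute a rational $L$ such that the utilities are $L$-Lipschitz in each coordinate. Let $\mathcal K$ be the compact convex set of $L$-Lipschitz message sets that vanish at zero. Then $H$ maps $\mathcal K$ to itself. This is immediate for activity messages. For resource messages, removing an amount $t$ of the resource from the other activities costs them at most $Lt$. The operator $H$ is Lipschitz, with constant twice the maximum degree. By Schauder's theorem, $\mathcal K$ contains an equilibrium.

A *condition* is a finite list of requirements, each placing the value of a message at a rational point in a closed rational interval. Call it *consistent* if some equilibrium in $\mathcal K$ satisfies it. Add to $\|V-HV\|$ the largest amount by which $V$ violates a requirement. The resulting function of $V$ has a known Lipschitz constant. Its minimum over $\mathcal K$ can therefore be computed to any accuracy, using finite nets of piecewise linear message sets. That minimum is positive exactly when the condition is inconsistent. Hence inconsistency can be detected in finite time.

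Given a consistent condition, bisect one of its intervals to get conditions $B_0$ and $B_1$. At most one of them is inconsistent. Form the program that accepts if it detects that $B_0$ is inconsistent, and rejects if it detects that $B_1$ is. If the separator takes the value $j$ on this program, then $B_j$ is consistent.

Repeat this step, visiting each pair of a message and a rational point infinitely often, and starting each pair from the interval $[-Lb_r,Lb_r]$. The resulting sets of equilibria are nonempty, compact, and nested. Their intersection is a single equilibrium, and the procedure computes its values. ∎

**Proof of Theorem 4.** Let $p$ be the price vector. Let $c_a(x)$ be the amount by which $u_a(x)-\sum_rp_rx_{ar}$ falls short of its maximum. This function is piecewise linear and vanishes only at $x^*_{\mathcal R(a)}$. Hence $x^*$ is rational, and there are rationals $0<\mu<L$ such that

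$$
\mu\|x-x^*_{\mathcal R(a)}\|_1\le c_a(x)\le L\|x-x^*_{\mathcal R(a)}\|_1\quad\text{for all }a\text{ and }x.
$$

Write $V_{a\to r}(x)\doteq p_rx-m_{ar}(x)$ and $V_{r\to a}(x)\doteq-p_rx-n_{ra}(x)$. Up to constants, the updates (2.1) become

$$
\begin{aligned}
n_{ra}(x_{ar})&=\min\Big[p_r\Big(b_r-\sum_{a'\in\mathcal A(r)}x_{a'r}\Big)+\sum_{a'\ne a}m_{a'r}(x_{a'r})\Big],\\
m_{ar}(x_{ar})&=\min\Big[c_a(x_{\mathcal R(a)})+\sum_{r'\ne r}n_{r'a}(x_{ar'})\Big],
\end{aligned}
$$

over the same feasible sets as in (2.1). Both updates preserve nonnegative families that vanish at $x^*$. Both are monotone and concave in the incoming messages. Hence their composition $S$, acting on $m$, is monotone and concave. With $\Delta_{ar}(x)=|x-x^*_{ar}|$, every such family satisfies

$$
\mu\Delta\le Sm\le L\Delta.
$$

We apply a classical argument for monotone concave operators (Krasnosel'skii, 1964). The sequence $\underline m^t=S^t0$ is nondecreasing, the sequence $\overline m^t=S^t(L\Delta)$ is nonincreasing, and $\underline m^t\le\overline m^t$. If $\underline m^t\ge\theta\,\overline m^t$ for some $\theta\in[0,1]$, then

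$$
\underline m^{t+1}\ge\theta\,\overline m^{t+1}+(1-\theta)S0\ge\big(\theta+(1-\theta)\mu/L\big)\,\overline m^{t+1}.
$$

By induction,
$$
0\le\overline m^t-\underline m^t\le(1-\mu/L)^tL\Delta.
$$
So the piecewise linear iterates $\underline m^t$ converge geometrically to a fixed point of $S$, which defines a computable equilibrium. At this equilibrium, manager $a$ minimizes $c_a+\sum_rn_{ra}$. Its unique minimizer is $x^*_{\mathcal R(a)}$. ∎
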